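# A Complete Refinement Operator for Reduced Sentences with Polynomial Branching

Claude

*Autonomous unpublished manuscript*

**Abstract**

A refinement operator for reduced sentences is complete if it derives every reduced sentence from the empty sentence. Van der Laag [5] has given such an operator. We ask how many refinements per sentence completeness requires. Suppose that the language has a predicate with an argument and a function symbol with at least two arguments. If size is the number of symbols or Reynolds' size, then every complete operator needs exponentially many refinements. The definition of refinement, however, leaves the size measure open. For every language with finitely many symbols we construct a size measure and a complete operator under which a sentence has $O(n^{10})$ refinements of size at most $n$, and every reduced sentence has exactly one derivation. A sentence of $n$ symbols gets a size between $n$ and $n^{O(\log n)}$, and a polynomial size if no function symbol has two or more arguments. For the languages mentioned first, the exponent $O(\log n)$ is optimal among measures that are at least the number of symbols. Our bounds concern the number and length of refinements, not the time needed to compute them.

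## 1 Introduction.

### 1.1 Motivation.

A top-down learner like Shapiro's [12] responds to the refutation of a hypothesis by trying its refinements. Such a search suffers when it meets one hypothesis in many equivalent forms, and also when a hypothesis has many refinements. Reduced sentences solve the first problem, because each equivalence class contains exactly one of them [10]. Van der Laag [5] showed that Shapiro's operator misses some reduced sentences, and proved that his own operator $\rho_r$ derives them all. He also noted that $\rho_r$ is costly, since it runs through the equivalence class of the sentence to be refined.

We investigate how far the second problem can be solved without giving up reducedness. Two quantities matter. The *branching* counts the refinements of a sentence up to a given size. The *stretch* compares the size measure with the number of symbols, and so limits the detours that a derivation can make through longer sentences.

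Our main result, theorem 3, strengthens van der Laag's completeness theorem. In every finite language, completeness can be combined with polynomial branching, unique derivations and stretch $n^{O(\log n)}$. The stretch is polynomial if function symbols have at most one argument.

After the definitions and a review of earlier operators, we prove lower bounds in section 4. These show, for languages with a function symbol of two or more arguments and a predicate that takes arguments, that the size measure has to be changed and that our stretch is optimal. In section 5 we divide sentences into narrow and wide ones, and decompose the narrow ones into simple parts. In section 6 we show that a wide sentence has enough independent generalizations to spell out its own name. The new operator follows in section 7.

### 1.2 Notation.

The language $\mathcal L$ has finitely many predicate and function symbols. Constants are 0-place function symbols. The constants hidden in $O$ and $\Omega$ may depend on $\mathcal L$.

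A sentence is a finite set of literals, read as a universally quantified disjunction, and $\Box$ is the empty sentence. We identify alphabetical variants. In syntactic arguments $P$ and $\neg P$ count as two predicate symbols. The *sum* $p+q$ is the union of $p$ and $q$ after their variables have been renamed apart.

The number of symbol occurrences in $p$ is $len(p)$. Reynolds' size [11], $rsize(p)$, is $len(p)$ minus the number of distinct variables of $p$.

An *address* is a sequence $\beta=(g_1,i_1)\cdots(g_k,i_k)$, $k\ge1$, where $g_1$ is a predicate symbol, the other $g_j$ are function symbols, and $i_j$ is an argument place of $g_j$. It *occurs* in a literal $L$ if we meet the symbols $g_1,\dots,g_k$ when descending through the arguments $i_1,\dots,i_k$. The term so reached is $L|\beta$. For example, $P(x,f(a,y))$ has $a$ at $(P,2)(f,1)$. The most general literal in which $\beta$ occurs is $\Lambda(\beta)$.

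## 2 Reduction, refinement and branching.

### 2.1 Reduction.

∘ We write $p\le q$, and say that $p$ *subsumes* $q$, if $p\theta\subseteq q$ for some substitution $\theta$. We write $p\sim q$ if also $q\le p$, and $p<q$ if not.

∘ A sentence is *reduced* if it is equivalent to none of its proper subsets. Every $p$ is equivalent to a unique reduced sentence $red(p)$, which can be computed as a subset of $p$ [10].

Clearly $p+p'\le q$ exactly when $p\le q$ and $p'\le q$. To prove subsumptions we use the following test.

**Lemma 2.1** *Let $h$ assign to each $L\in p$ a literal $h(L)\in q$ that has all predicate and function symbols of $L$ in the same places. Suppose that for each variable $z$, the term $h(L)|\beta$ is the same for all $L,\beta$ with $L|\beta=z$. Then $p\le q$.*

**Proof.** Substitute that term for $z$. □

### 2.2 Refinement.

The first three notions are those of [12] and [5].

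∘ A *size measure* maps sentences to natural numbers, with finitely many sentences of each size. A sentence $q$ is a *refinement* of $p$ if $p$ implies $q$ and $size(p)<size(q)$.

∘ A *refinement operator for reduced sentences* assigns to each reduced $p$ a set $\rho(p)$ of reduced refinements. The set $\rho(p)(n)$ of those of size at most $n$ must be computable.

∘ A *$\rho$-chain* is a sequence $p_0,\dots,p_k$ with $p_i\in\rho(p_{i-1})$. The operator is *complete* if there is a $\rho$-chain from $\Box$ to every reduced sentence.

∘ The *branching* is $br(n)=\max_p|\rho(p)(n)|$. The *stretch* $str(n)$ is the largest size of a reduced sentence $q$ with $len(q)\le n$.

If $size\ge len$, a chain to a sentence of $n$ symbols has at most $str(n)$ steps and contains only sentences of at most $str(n)$ symbols. Branching and stretch must be considered together. With the measure $2^{len(q)^2}$, even the operator that refines $\Box$ to all other reduced sentences has polynomial branching.

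## 3 Van der Laag's operator $\rho_r$ and related work.

Shapiro's operator unifies two variables, substitutes a most general term for a variable, or adds a literal. The operator $\rho_r$ applies these steps to all sentences equivalent to $p$ and keeps the reduced results.

**Completeness theorem** [5, theorem 3] *Every reduced sentence can be derived from $\Box$ by $\rho_r$.*

The chains built in the proof of this theorem increase $rsize$ at each step. Van der Laag and Nienhuys-Cheng [6] develop the operator further and examine the role of the size measure. The idea of adapting the measure to the operator is already present in their work.

Laird's operator [8] has few refinements, but passes through non-reduced sentences. Niblett [9] argues that no natural complete operator avoids these. Van der Laag and Nienhuys-Cheng [7] prove that, in unrestricted clause spaces, no operator with finitely many strict refinements per sentence can connect every sentence to all its specializations. Badea and Stanciu [1] obtain finite, non-redundant operators by weakening subsumption.

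We keep subsumption, all reduced sentences and the completeness notion of [5]. In this setting we know of no earlier operator whose branching and stretch are both subexponential, for a measure that is at least proportional to $len$.

## 4 Lower bounds for complete operators.

In this section $\rho$ is any complete refinement operator for reduced sentences. Unless stated otherwise, $\mathcal L$ contains a predicate symbol $P$ with at least one argument and a function symbol $f$ with at least two.

### 4.1 The sentences $q_w$.

Put $\alpha_0=(P,1)$, $\alpha_j=\alpha_{j-1}(f,2)$, $\beta_j=\alpha_{j-1}(f,1)$ and $G_j=\Lambda(\alpha_j)$. For the smallest arities,
$$G_j=P(f(y_1,f(y_2,\dots f(y_j,z)\dots))),$$
with $y_i$ at $\beta_i$. Fix $s\ge2$. Let $X$ be $G_{s+1}$ with a most general $f$-term at $\beta_{s+1}$, and let $Y=G_{s+2}$.

Let $w=j_1\cdots j_k$, $k\ge1$, be a word over $\{1,\dots,s\}$ in which adjacent letters differ. The sentence $q_w$ consists of positive literals $L_0,\dots,L_k$. Here $L_0$ is a variant of $X$, $L_k$ is a variant of $Y$, and every other $L_i$ is a variant of $G_{\max(j_i,j_{i+1})}$. The literals $L_{i-1}$ and $L_i$ have the same variable at $\beta_{j_i}$. All other variables occur once.

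∘ A sentence is *joined* if it contains a sequence of literals, from a variant of $X$ to a variant of $Y$, in which neighbours share a variable.

**Lemma 4.1** *For each $w$ there is a joined sentence $p_w\le q_w$ with $size(p_w)\le size(red(q_w))$ that lies in $\rho(p)$ for one of $s+6$ fixed sentences $p$.*

**Proof.** Let $p$ be on a chain from $\Box$ to $red(q_w)$, so that $p$ implies $q_w$. The interpretation in which all atoms are false shows that $p$ has no negative literal. Now replace the variables of $q_w$ by new constants, and take the Herbrand interpretation in which exactly the resulting atoms are false. It falsifies an instance of $p$, hence $p\le q_w$.

The sentence $q_w$ has no constants, and each of its variables has only one address. The same therefore holds for $p$. Each literal of $p$ is a variant of one of $G_0,\dots,G_{s+1},X,Y$. If $p$ is not joined, then by lemma 2.1 each of its variable-connected components is equivalent to its longest literal. So $p$ is one of
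$$\Box,\ G_0,\dots,G_{s+1},\ X,\ Y,\ X+Y.$$
All of these subsume $X+Y$, and the connected sentence $q_w$ does not. Hence $red(q_w)$ is joined. Let $p_w$ be the first joined sentence of the chain. □

∘ Give position $i\in\{0,\dots,k\}$ the *height* $\max(j_i,j_{i+1})$, where $j_0=j_{k+1}=\infty$. On reading a letter $j$, a token must either stay on a position of height at least $j$, or move in either direction between positions $i-1$ and $i$ with $j_i=j$. A word $u$ *covers* $w$ if reading $u$ can bring the token from $0$ to $k$.

For each joined $p$ that subsumes some $q_w$, fix a shortest joining sequence and a shared variable for each pair of neighbours. Go through these variables in order. Write down $j$ if the address is $\beta_j$ with $j\le s$, and write nothing otherwise. The resulting word $u(p)$ has fewer letters than $p$ has literals.

**Lemma 4.2** *If $p$ is joined and $p\le q_w$, then $u(p)$ covers $w$.*

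**Proof.** The joining sequence is mapped to a sequence from $L_0$ to $L_k$. Neighbours that share a variable at $\beta_j$, $j\le s$, go to one literal in which $\beta_j$ occurs, or to $L_{i-1}$ and $L_i$ with $j_i=j$. A term of $q_w$ at any other address contains a variable that occurs once. So all other neighbours go to the same literal. □

### 4.2 The usual size measures.

**Theorem 1** *Let the size measure be $len$ or $rsize$. Suppose that $\mathcal L$ contains $P$ and $f$ as above, or a 3-place and two 1-place predicate symbols. Then every complete refinement operator for reduced sentences has $br(n)\ge2^{\Omega(n)}$.*

**Proof.** Take $s=3$ and let $w$ have length $k$. The image of the joining sequence of $p_w$ crosses from $L_{i-1}$ to $L_i$ for every $i$. So each $L_i$ is the image of one of its own variants. For $0<i<k$, this is seen at the crossing whose letter is $\max(j_i,j_{i+1})$. Moreover, the joining sequence contains at least $k$ repeated variable occurrences, and $q_w$ contains exactly $k$.

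Note that $rsize$ counts the non-variable symbol occurrences plus the repeated variable occurrences. If $p_w$ had more than $k+1$ literals, then for both measures
$$size(p_w)>size(q_w)\ge size(red(q_w)),$$
contrary to lemma 4.1. So $u(p_w)$ has at most $k$ letters, and since it covers $w$, it equals $w$. We thus have $3\cdot2^{k-1}$ different sentences $p_w$ of size $O(k)$, all refinements of nine sentences.

For a 3-place $R$ and 1-place $Q_1,Q_2$, use the words that neither begin nor end with 1. There are at least $2^{k-1}$ of length $k$. Let $L_0,\dots,L_k$ be most general $R$-atoms, where $L_{i-1}$ and $L_i$ share argument $j_i$. Add $Q_1(x)$ and $Q_2(y)$, where $x$ and $y$ are the first arguments of $L_0$ and $L_k$. Call a sentence joined if it connects a $Q_1$-atom to a $Q_2$-atom.

In a generalization that is not joined, each component is equivalent to a subset of some $\{R(x,y,z),Q_i(x)\}$. So there are boundedly many such reduced sentences, and lemma 4.1 carries over. The joining sequence of $p_w$ is mapped onto all $k+3$ literals. By the same comparison of sizes, $p_w$ has no further literals. Hence the sequence spells $w$, and we conclude as before. □

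In these languages the bound applies to $\rho_r$, because its $rsize$-increasing steps already form a complete operator.

### 4.3 Other size measures.

An *embedding* of one ordered tree in another maps the root to the root, and maps the children of each node injectively and in order to children of its image. A tree is *$(\ell,h)$-universal* if every ordered tree with height at most $h$ and at most $\ell$ leaves embeds in it. We use the following result of Czerwiński, Daviaud, Fijalkow, Jurdziński, Lazić and Parys.

**Universal tree bound** [2, theorem 2.3] *For positive integers $\ell$ and $h$, an $(\ell,h)$-universal tree has at least $\binom{\lfloor\log_2\ell\rfloor+h-1}{h-1}$ leaves.*

Let $T$ be an ordered tree with all leaves at depth $h$. For $h=0$ let $w(T)=1$. Otherwise $w(T)$ consists of the words of the subtrees of the root, separated by the letter $h+1$. Adjacent letters of $w(T)$ differ, and a tree with $\ell$ leaves gives $2\ell-1$ letters.

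Conversely, let $u$ be a word over $\{1,\dots,h+1\}$. For $h=0$ let $T_h(u)$ be a leaf. Otherwise cut $u$ at the letters $h+1$ into possibly empty factors $u'$, and take the trees $T_{h-1}(u')$ as the subtrees of the root. This tree has at most $|u|+1$ leaves.

**Lemma 4.3** *If $u$ covers $w(T)$, then $T$ embeds in $T_h(u)$.*

**Proof.** We use induction on $h$, the case $h=0$ being trivial. The letters $h+1$ of $w(T)$ divide the positions into intervals, one for each subtree $T'$ of the root. Only the ends of these intervals have height at least $h+1$. So the token starts and finishes each factor of $u$ on an end, and stays in one interval while reading the factor.

For each interval there is therefore a first factor $u'$ that brings the token from its left end to its right end. These factors are different and come in the order of the intervals. Each $u'$ covers the corresponding $w(T')$, so $T'$ embeds in $T_{h-1}(u')$. □

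**Theorem 2** *Let $\mathcal L$ contain a predicate symbol with at least one argument and a function symbol with at least two, and let $size\ge len$. Then every complete refinement operator for reduced sentences satisfies*
$$str(n)\cdot br(str(n))\ge n^{\Omega(\log n)}.$$
*In particular, polynomial branching requires $str(n)\ge n^{\Omega(\log n)}$.*

**Proof.** Take $s=\ell+1$ and consider the trees $T$ with at most $\ell$ leaves, all at depth $\ell$. We have $len(q_{w(T)})\le c\ell^2$ for a constant $c$. Choose $\ell=\lfloor\sqrt{n/c}\rfloor$ and put $N=str(n)$.

By lemma 4.1 there are at most $(\ell+7)\,br(N)$ different sentences $p_{w(T)}$, each with at most $N$ literals. Let $u$ be the concatenation of their words. The token can wait on the first and on the last position, so by lemma 4.2 the word $u$ covers every $w(T)$.

Short branches of a tree can be prolonged without adding leaves. Hence $T_\ell(u)$ is $(\ell,\ell)$-universal by lemma 4.3, and
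$$(\ell+7)\,br(N)\,N\ \ge\ |u|+1\ \ge\ \binom{\lfloor\log_2\ell\rfloor+\ell-1}{\ell-1}=\ell^{\Omega(\log\ell)}.\qquad\Box$$

## 5 Narrow and wide sentences.

From now on $\mathcal L$ is an arbitrary finite language.

### 5.1 Classes and features.

∘ A *fork* is a predicate or function symbol with at least two arguments. A literal or address is *forked* if it contains a fork. Other literals are *straight*. A straight literal has at most one variable, and every variable of a forked literal has a forked address.

∘ The *stem* of a forked literal or address is its sequence of symbols up to and including the first fork. The arity of the stem is the arity of that fork.

∘ A *port* is an address whose last symbol is a fork. A *top address* is a port with only one fork. The *head* of a forked address is the top address with which it begins.

The remaining notions refer to a given sentence $q$.

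∘ Two literals, possibly equal, *touch at* a forked address $\beta$ if they have the same term at $\beta$. They then also touch at the port obtained by deleting the trailing 1-place symbols of $\beta$.

∘ A word $\beta_1\cdots\beta_k$ of forked addresses *leads* from $L_0$ to $L_k$ if there is a *walk* $L_0,\dots,L_k$ in $q$ such that $L_{j-1}$ and $L_j$ touch at $\beta_j$. The forked literals connected by walks form *classes*. All literals of a class have the same stem.

∘ A literal $L$ has two sorts of *features* at a forked address $\beta$. It has the *symbol feature* $(\beta,f)$ if $L|\beta$ begins with the function symbol $f$. It has the *sharing feature* $(\beta,\gamma)$ if $L|\beta=L'|\gamma$ for some $L'\in q$, where $\gamma\ne\beta$ and the two addresses do not end in the same 1-place function symbol. The *reverse* of $(\beta,\gamma)$ is $(\gamma,\beta)$. A *top feature* is a feature at a top address. The features of a class are those of its literals.

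∘ The set $pre(\beta)$ consists of the symbol features $(\alpha,f)$ such that $\alpha$ is forked and some $\alpha(f,i)$ is a prefix of $\beta$. Every literal in which $\beta$ occurs has these features. We say that they *precede* each feature at $\beta$.

Precedence is a strict partial order in which the predecessors of any feature form a chain. A sharing feature precedes nothing. A substitution that maps one sentence into another preserves touching and features, and so maps each class into a class.

**Lemma 5.1** *Let $L|\beta=L'|\gamma$ in $q$, with $\beta$ forked and $\gamma\neq\beta$. Then $\beta=\beta_0\pi$ and $\gamma=\gamma_0\pi$, where $\pi$ is a possibly empty sequence of 1-place function symbols, $L|\beta_0=L'|\gamma_0$, and $(\beta_0,\gamma_0)$ is a feature of $L$.*

**Proof.** Delete common trailing 1-place function symbols as long as possible. □

∘ A class is *thin* if its features form a chain. It is *elastic* if its stem has arity 2 and it has exactly two features, both top features. All other classes are *rich*.

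The two features of an elastic class are incomparable. A thin class with a sharing feature $(\beta,\gamma)$ has exactly the features $pre(\beta)\cup\{(\beta,\gamma)\}$.

∘ A *socket* is a pair $(\Phi,F)$ of a class and one of its sharing features. The sockets $(\Phi,(\beta,\gamma))$ and $(\Phi',(\gamma,\beta))$ are *adjacent* if $L|\beta=L'|\gamma$ for some $L\in\Phi$ and $L'\in\Phi'$. A *joint* is a connected component of this graph.

∘ If $\Phi$ is elastic with features $F$ and $A$, the socket $(\Phi,F)$ is called elastic and has *type* $(F,A)$. For top addresses $e\ne e'$ and a constant $a$, the types $((e,e'),(e,a))$ and $((e',e),(e',a))$ are *twins*. A type has at most one twin.

**Definition 1** A sentence is *wide* if it has a rich class, or a joint with two elastic sockets whose types are neither equal nor twins. Otherwise it is *narrow*.

### 5.2 The parts of a narrow sentence.

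∘ Let $x$ be a variable at address $\beta$. To *attach* $(\beta,f)$ to $x$ is to substitute for $x$ a most general $f$-term with new variables. To attach $(\beta,\gamma)$ to $x$ is to add the literal $\Lambda(\gamma)$, with $x$ at $\gamma$ and new variables elsewhere. This literal is the *pendant* of the feature.

We use four kinds of simple sentences.

1. A *path literal* is a literal in which no variable is repeated and no symbol has two non-variable arguments. At most $len(q)$ path literals subsume $q$, and every address that occurs in $q$ occurs in one of them.
2. A *hub* is a non-empty set of straight literals that all contain the same variable.
3. The *pair* of a sharing feature $(\beta,\gamma)$ is $\Lambda(\beta)$ with this feature attached.
4. Let $A$ and $B$ be different top features of a stem of arity 2, and let $d\ge0$. Take a path of most general literals with this stem through variables $x_0,\dots,x_{\max(d,1)}$. The variables stand alternately at the two top addresses, with $x_0$ at the address of $A$. Attach $A$ to $x_0$ and $B$ to $x_d$, sharing features first. The result is the *zigzag* $Z(A,B,d)$. It is defined if $x_d$ stands at the address of $B$ and, when $d=0$, at most one of $A,B$ is a symbol feature.

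**Lemma 5.2** *A narrow sentence $q$ with $len(q)\le n$ is equivalent to a sum of disjoint hubs contained in $q$, path literals, and at most $n$ pairs and zigzags with $d\le n$.*

**Proof.** A *cluster* consists of a maximal set of classes connected by adjacent sockets, together with the straight literals that share a variable with them. By lemma 5.1, a cluster shares no variable with the rest of $q$. Outside the clusters there remain only hubs and ground straight literals, and the latter are path literals. So it suffices to find, for each cluster $\Gamma$, a sentence $\Delta$ with $\Gamma\le\Delta\le q$ that is a pair, a zigzag or a sum of path literals. We distinguish three cases and use lemma 2.1 in each.

*Case 1: all classes of $\Gamma$ are thin.* If there is no sharing feature, then $\Gamma$ is one class and each variable has one address. Map all literals to the path literal that has the stem and the features of this class.

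Otherwise let $(\beta,\gamma)$ be a sharing feature, and let $\Delta$ be its pair. Every class has exactly one of $(\beta,\gamma)$ and $(\gamma,\beta)$. Map the classes of the first sort to $\Lambda(\beta)$. Map the other classes and the straight literals to $\Lambda(\gamma)$.

No class has a symbol at the address of its sharing feature, so $\pi$ is empty in lemma 5.1. Hence a straight literal of $\Gamma$ is a variant of $\Lambda(\gamma)$. For the same reason, a variable with several addresses occurs only at $\beta$ in literals mapped to $\Lambda(\beta)$ and at $\gamma$ in literals mapped to $\Lambda(\gamma)$. A variable with one address stays within one class. So lemma 2.1 applies.

*Case 2: a joint of $\Gamma$ contains twins $((e,e'),(e,a))$ and $((e',e),(e',a))$.* Since $q$ is narrow, all elastic sockets of this joint have one of these types. Each class in the joint then has only one socket, so the joint contains all classes of $\Gamma$. Use the map of case 1 for $(e,e')$, with $a$ substituted for the shared variable of the pair. Again $\pi$ is empty, because $a$ has no arguments. The image consists of two path literals, both of which subsume $q$.

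*Case 3: $\Gamma$ has an elastic class, and within each joint all elastic sockets have the same type.* A thin class has at most one socket. By connectedness, all elastic classes of $\Gamma$ therefore have the same two features $A$ and $B$. Likewise each thin class lies in a joint with elastic sockets, and these have a common feature $F\in\{A,B\}$. Call the thin class *inner* if its sharing feature is $F$, and *outer for $F$* if it is the reverse of $F$.

Form a bipartite graph whose edges are the literals $L$ of the elastic and inner classes. The ends of $L$ are the two pairs $(e,L|e)$, where $e$ is a top address. The features of $L$ at $e$ depend only on this vertex, and we regard them as features of the vertex.

In an elastic class, a shortest word of ports from a literal with $A$ to a literal with $B$ contains only top addresses. Indeed, any other port would give two consecutive literals a common feature, and the walk could be shortened. So the least distance $d$ between an $A$-vertex and a $B$-vertex is at most $n$, and $\Delta=Z(A,B,d)$ subsumes $q$.

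We fold the graph onto a shortest path in the familiar way. A vertex at distance $j\le d$ from the set of $A$-vertices goes to $x_j$. Every other vertex goes to the end of the last edge of $\Delta$ that has the same top address. Edges go to edges, $A$-vertices go to $x_0$, and $B$-vertices go to $x_d$. Map the classes that are outer for $F$ to the pendant of $F$. These assignments preserve symbols. It remains to check the variables and to place the straight literals.

A variable $z$ with one address stays within one class. If this class is outer, all its literals have the same image. Otherwise $z$ is the term of a single vertex, or lies directly below a symbol feature $A$ or $B$. In the latter case all vertices concerned go to $x_0$, or all go to $x_d$. So $z$ gets one value.

Now let $z$ have several addresses. It occurs in a forked literal. If that literal is outer, lemma 5.1 gives an occurrence of $z$ in an elastic or inner class. So we can fix an occurrence in a literal $L$ of such a class. All features of $L$ are top features. By lemma 5.1 the address of the occurrence is thus $e\pi$, with $e$ a top address and $\pi$ a sequence of 1-place function symbols.

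Every occurrence of $z$ at $e\pi$ belongs to the vertex $(e,L|e)$. Any other occurrence is at an address $\gamma\pi$ of a literal $L'$, where $L'|\gamma=L|e$ and $F=(e,\gamma)\in\{A,B\}$. If $L'$ is forked, its socket has the reverse of $F$, so its class is outer for $F$. If $L'$ is straight, then $z$ is its only variable and we map $L'$ to the pendant of $F$.

In both cases the image of $L'$ has at $\gamma$ the term to which the vertex $(e,L|e)$ is mapped. That term is an instance of $L|e$. So the symbols of $L'$ are preserved and $z$ gets one value. □

## 6 Codes for wide sentences.

∘ Sentences $c_1,\dots,c_m$ are *independent* if no $c_t$ subsumes the sum of the others.

In that case a subset of $\{1,\dots,m\}$ can be recovered from the sum of the corresponding sentences, even after reduction. We construct independent generalizations of any wide sentence from a bounded number of addresses and integers. Long zigzags are a standard source of incomparable oriented paths, and Hubička, Nešetřil, Oviedo and Serra [3] describe the contrast between paths of height at most three and higher ones. Definition 1 draws a similar line for sentences.

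### 6.1 Universal words.

Let $\eta$ be a forked address. Let $\Sigma(\eta)$ be the set of ports $\beta$ that have the stem of $\eta$ and satisfy $pre(\beta)\subseteq pre(\eta)$. List them as $\beta^1,\dots,\beta^s$ by nondecreasing $|pre(\beta)|$. If $\beta^j$ occurs in a literal, so do $\beta^1,\dots,\beta^{j-1}$. If $\eta$ occurs, they all do.

The following recursion is the universal tree construction of Jurdziński and Lazić [4], written for words. Let $u(k,j)$ be empty if $k=0$ or $j=0$, and otherwise put
$$u(k,j)=u(\lfloor k/2\rfloor,j)\ \beta^j\ u(k,j-1)\ \beta^j\ u(\lfloor k/2\rfloor,j).$$
Put $v(\eta,n)=u(n,s)\,u(n,s-1)\cdots u(n,1)$.

**Lemma 6.1** *Let $len(q)\le n$ and let $\eta$ occur in $L\in q$. If some word over $\Sigma(\eta)$ leads from $L$ to $L'$, then so does $v(\eta,n)$. The length of $v(\eta,n)$ is $n^{O(\log n)}$, and it is $n^{O(1)}$ if no function symbol is a fork.*

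**Proof.** Suppose that a word $w$ over $\beta^1,\dots,\beta^j$, of length at most $k$, leads from one literal to another, and that $\beta^j$ occurs in both. We claim that $u(k,j)$ does the same. This is clear if $k=0$ or $j=0$.

Otherwise, cut $w$ at the last $\beta^j$ among its first $\lceil|w|/2\rceil$ letters and at the first $\beta^j$ among the others. If one of these is missing, supply it at the corresponding end of $w$, where the end literal touches itself. We get $w_1\beta^jw_2\beta^jw_3$, where $|w_1|,|w_3|\le\lfloor k/2\rfloor$ and $w_2$ contains no $\beta^j$. The address $\beta^j$ occurs at both ends of all three pieces. The claim follows by induction.

Now take a shortest walk $L=L_0,\dots,L_k=L'$ over $\Sigma(\eta)$, so that $k\le n$. Let $a_j$ be the last index $i$ such that $\beta^j$ occurs in $L_i$, and put $a_{s+1}=0$. Then $a_{s+1}\le a_s\le\dots\le a_1=k$. Between $a_{j+1}$ and $a_j$ the walk uses only $\beta^1,\dots,\beta^j$, and $\beta^j$ occurs at both ends. Apply the claim to each of these parts.

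If $k$ has $b$ binary digits, the recursion and Pascal's rule give $|u(k,j)|+1\le2^b\binom{b+j}{b}$. For $j\le s$ the binomial coefficient is at most $\min((s+1)^b,(b+1)^s)$. Finally $s=O(n)$. If no function symbol is a fork, all ports are top addresses and $s=O(1)$. □

### 6.2 Definition of the codes.

∘ Let a sequence of at least two forked addresses with the same stem be given. Between any two neighbours with the same head, insert the first top address different from that head. Call the result $\beta_0,\dots,\beta_{k+1}$. The *thread* of the sequence consists of literals $K_0,\dots,K_k$. Here $K_j$ is the most general literal with $x_j$ at $\beta_j$ and $x_{j+1}$ at $\beta_{j+1}$, and its other variables are new. We call $x_0$ the first and $x_{k+1}$ the last variable.

Suppose that the given sequence, without its two ends, leads from $L$ to $L'$ in $q$, and that its ends occur in $L$ and $L'$ respectively. Then the thread can be mapped along the walk into $q$. The inserted addresses do no harm, since a forked literal touches itself at all its top addresses. The map extends to features of $L$ and $L'$ that are attached to the first and last variable.

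A *code* is a list $c_1,\dots,c_m$ of one of the following three kinds. It is determined by positive integers $n,m$ and the data mentioned. We write $\bar v$ for the reversal of a word $v$.

**Kind 1.** The data are a forked address $\eta$ and two incomparable features $A,B\notin pre(\eta)$, all with the same stem. If $\eta$ is a top address, we require a stem of arity at least 3 and let $e_1,e_2,\delta$ be its first three top addresses. Otherwise $\delta=\eta$, $e_1$ is its head, and $e_2$ is the first other top address. With $v=v(\eta,n)$, take the thread of
$$\text{address of }A,\quad \bar v,\quad (e_2e_1)^{t-1}\,e_2\,\delta\,(e_2e_1)^{m-t}\,e_2,\quad v,\quad\text{address of }B.$$
Attach $A$ to its first and $B$ to its last variable. This gives $c_t$.

**Kind 2.** The data are three different top features $A,B,C$ of a stem of arity 2, no two of which name the same constant. Let $e_1,e_2$ be the top addresses and $v=v(e_1,n)$. Form the *main thread* as in kind 1, with $e_1$ in place of $\delta$, and let $k+1$ be its number of literals. Let $x$ be the variable that belongs to this particular letter $e_1$. Add a *branch*, namely the thread of
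$$e_1,\quad(e_2e_1)^{k+1},\quad v,\quad\text{address of }C,$$
with $x$ as its first variable and $C$ attached to its last. This gives $c_t$.

**Kind 3.** The data are an integer $\kappa\ge1$, a sharing feature $F_0$ with two forked addresses, and features $A,B$. Let $F_i$ be the reverse of $F_{i-1}$, and let $\alpha_i$ be the first address of $F_i$. We require that $F_0,A$ are different top features of a stem with exactly two top addresses $e_1,e_2$. We require the same of $F_\kappa,B$, with top addresses $e'_1,e'_2$. Moreover $(F_0,A)\ne(F_\kappa,B)$, and $A$ and $B$ must not name the same constant. Take the threads of the following sequences:

- $T_0$: address of $A$, $(e_1e_2)^{\lambda+t}$, $\alpha_0$;
- $T_i$ for $0<i<\kappa$: $\alpha_i$, $v(\alpha_i,n)$, $\alpha_i$;
- $T_\kappa$: $\alpha_\kappa$, $(e'_1e'_2)^{\lambda+m-t}$, address of $B$.

Here $\lambda$ is $n+1$ plus the number of literals in $T_1,\dots,T_{\kappa-1}$. Identify the last variable of each $T_{i-1}$ with the first variable of $T_i$. Attach $A$ to the first variable of $T_0$ and $B$ to the last variable of $T_\kappa$. This gives $c_t$.

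In all three kinds, every address in the data occurs in every $c_t$.

### 6.3 Independence.

Fix a code and put $U=c_1+\dots+c_m$. We first check that $U$ has no unintended connections or features.

**Lemma 6.2** *The sentence $U$ has the following properties.*

1. *Two different literals have a common subterm only if they share a variable by construction or contain the same attached constant. They touch only if that variable or constant has the same address in both.*
2. *The symbol features of a thread literal $K_j$ are $pre(\beta_j)\cup pre(\beta_{j+1})$ and any symbol feature attached to it.*
3. *Unless the code is of kind 1 and $A,B$ name the same constant, the only sharing features are the attached ones, their reverses on the pendants, and the $F_i$ at the identified variables of kind 3.*
4. *A forked pendant is a thin class by itself.*

**Proof.** Items 1 and 2 follow from the construction. For item 3, consider a term at a forked address that also occurs at another address. If it contained a fork, it would contain a variable that occurs only once in $U$. So it consists of 1-place symbols applied to a variable or constant, and this variable or constant has two addresses.

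No constant has two addresses. A variable has two only at an attached sharing feature or at an identification of kind 3. These two addresses do not end in the same 1-place function symbol, so the term is the variable itself.

Item 4 follows from items 1 and 3, since there are no pendants in the excepted case. □

**Lemma 6.3** *The sentences of a code are independent.*

**Proof.** Let $c_t\theta\subseteq U$. We show that the image contains literals of $c_t$ that belong to no other $c_{t'}$.

*Kinds 1 and 2.* In kind 1 we call the only thread the main thread. All main threads have the same number $k+1$ of literals. The main thread of $c_t$ is mapped into one class. This class has the incomparable features $A$ and $B$, so it is not a pendant. Outside the pendants, lemma 6.2 shows that only the first literals of the main threads have $A$, only their last literals have $B$, and only the last literals of the branches have $C$. Hence the image is a walk of $k$ steps from a first to a last literal of the main threads.

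Literals of different $c_{t'}$ touch only if both have $A$, both have $B$, or both have $C$. The walk is too short to reach the end of a branch. Give $K_j$ the index $j$, and give the literals of a branch that starts at $x_j$ the index $j-\frac12$. A step raises the index by at most 1, and by exactly 1 only along a main thread. So there is one $t'$ such that each $K_j$ of $c_t$ is mapped to $K_j$ of $c_{t'}$. Suppose that $t'\ne t$.

In kind 1, consider the two literals of $c_t$ on both sides of the displayed $\delta$. They touch at $\delta$. Their images have only variables at their top addresses, and share only the variable at $e_1$. So the images do not touch at $\delta$, a contradiction.

In kind 2, let $\mu$ be the number of literals of a branch. A main literal of $c_t$ that contains $x$ has a walk of $\mu$ steps to a literal with $C$. Its image is not one of the two main literals at which the branch of $c_{t'}$ starts. So the image needs more than $\mu$ steps, a contradiction.

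*Kind 3.* By lemma 6.2, the forked pendants and the copies of $T_1,\dots,T_{\kappa-1}$ are thin classes. Each copy of $T_0$ is a class, except that all these copies form one class if $A$ names a constant. The only features in such a class are $A$ on the first literals and $F_0$ on the last literals. The same holds for $T_\kappa$, with $F_\kappa$ first and $B$ last.

Call the first and last literals of the copies of $T_0$ and $T_\kappa$ *terminals*. Label a terminal with its feature, followed by the other feature of its class. A class with two incomparable features cannot be mapped into a thin class. So $\theta$ maps terminals to terminals with the same label.

Let $I$ be the last literal of $T_0$ and $I'$ the first literal of $T_\kappa$. Their labels $(F_0,A)$ and $(F_\kappa,B)$ differ. Measure distance in the graph that connects literals with a common subterm. The substitution does not increase this distance, and $I,I'$ are less than $\lambda$ apart.

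The threads $T_0$ and $T_\kappa$ have more than $2\lambda$ literals. Two different terminals less than $\lambda$ apart are therefore both first in a copy of $T_0$, or both last in a copy of $T_\kappa$, or they are the literals $I,I'$ of one $c_{t'}$. Only in the last case do their labels differ. So $I$ and $I'$ go to their counterparts in one $c_{t'}$.

The image of $T_0$ must now pass through the whole thread $T_0$ of $c_{t'}$ to reach $A$, which gives $t'\le t$. In the same way $T_\kappa$ gives $m-t'\le m-t$. Hence $t'=t$. □

### 6.4 Existence.

**Lemma 6.4** *Let $q$ be wide, $len(q)\le n$ and $m\ge1$. Then there is a code with parameters $n,m$, and with $\kappa\le2n$ in kind 3, all of whose sentences subsume $q$. Their length is at most $m\cdot n^{O(\log n)}$, and at most $m\cdot n^{O(1)}$ if no function symbol is a fork.*

**Proof.** For kind 1 it suffices to find a literal $L^*$ in which $\eta$ occurs and from which words over $\Sigma(\eta)$ lead to literals with $A$ and with $B$. The middle word leads from $L^*$ to itself, and lemma 6.1 takes care of $\bar v$ and $v$. For kind 2 it likewise suffices that words of top addresses lead from one literal to literals with $A$, $B$ and $C$. We distinguish three cases.

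*Case 1: a rich class has a stem of arity at least 3, or a feature that is not a top feature.* Choose a maximal feature $A$ of this class, if possible not a top feature, and let $\eta$ be its address. The features do not form a chain, so some feature is incomparable with $A$.

Take a shortest walk $L_0,\dots,L_k$ along ports from a literal with $A$ to a literal with such a feature $B$. Then $L_1,\dots,L_k$ do not have $A$, and $L_0,\dots,L_{k-1}$ have only features in $pre(\eta)\cup\{A\}$. A port $\beta$ of the walk occurs in two consecutive literals, so $pre(\beta)\subseteq pre(\eta)$. We get a code of kind 1 with $L^*=L_0$.

*Case 2: there is a rich class with a stem of arity 2 and only top features.* This class has at least three features. Take a shortest walk $L_0,\dots,L_k$ along ports whose literals together have at least three features.

Suppose that it uses a port $\eta$ that is not a top address. Then $pre(\eta)=\{C\}$ for a feature $C$ of two consecutive literals. Each of $L_0,\dots,L_{k-1}$ and $L_1,\dots,L_k$ has at most two features, including $C$. So their feature sets are $\{A,C\}$ and $\{B,C\}$, with $A,B,C$ different. Every port $\beta$ of the walk then has $pre(\beta)\subseteq\{C\}$. We get a code of kind 1, taking for $L^*$ a literal of the walk in which $\eta$ occurs.

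If the walk uses only top addresses, we get a code of kind 2 from three of its features, provided that no two name the same constant. This can be arranged. If $(e_1,a)$ and $(e_2,a)$ both appear, then so do $(e_1,e_2)$ and $(e_2,e_1)$, and we take these two together with $(e_1,a)$.

*Case 3: there is no rich class.* Take a shortest path of adjacent sockets $(\Phi_0,F_0),\dots,(\Phi_\kappa,F_\kappa)$ between elastic sockets whose types $(F_0,A)$ and $(F_\kappa,B)$ are neither equal nor twins. Being equal or twins is an equivalence relation, so the intermediate classes are thin. There are at most $2n$ sockets, so $\kappa\le2n$.

Suppose that $A=(e,a)$ and $B=(e',a)$ for a constant $a$. If $e=e'$, then $\Phi_0=\Phi_\kappa$ and the types are equal. If $e\ne e'$, then $\Phi_0$ has the feature $(e,e')$ and $\Phi_\kappa$ has $(e',e)$, so the types are twins. Both are excluded, and we have the data of a code of kind 3.

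Adjacency gives literals $L'_{i-1}\in\Phi_{i-1}$ and $L_i\in\Phi_i$ with $L'_{i-1}|\alpha_{i-1}=L_i|\alpha_i$. For $0<i<\kappa$, all ports that occur in the thin class $\Phi_i$ lie in $\Sigma(\alpha_i)$. By lemma 6.1, $v(\alpha_i,n)$ leads from $L_i$ to $L'_i$.

A shortest word of ports from a literal of $\Phi_0$ with $A$ to $L'_0$ contains only top addresses, since any other port would give $A$ to two consecutive literals. This word has at most $n$ letters. So $(e_1e_2)^{\lambda+t}$ leads between the same literals. The same argument applies to $\Phi_\kappa$. The resulting maps of the threads agree on the identified variables, so $c_t\le q$.

In each case $c_t$ has $O(m+nV)$ literals of length $O(n)$, where $V\ge1$ bounds the lengths of the words $v$ used. Lemma 6.1 gives the stated bounds. □

## 7 A complete refinement operator with polynomial branching.

### 7.1 The steps.

Fix an effective binary notation for sentences in which every name begins with 1 and a sentence of length $n\ge1$ has a name of $O(n^2)$ bits.

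**Definition 2** Let $p$ be reduced and $N\ge1$. The set $E(p,N)$ consists of the reduced sentences $q$ with $p<q$ for which one of the following holds.

1. $q=red(p+L)$, where the path literal $L$ is a most general literal, or results from a path literal that subsumes $p$ by replacing a variable with a most general term.
2. $q=red(p+H)$, where the hub $H$ is obtained as follows. Take a variable-connected component of $p$ that is a hub, and delete at most one literal. Replace a term common to the remaining literals by a variable $x$. Add a straight literal with variable $x$ that subsumes $p$.
3. $q=red(p+\Delta)$, where $\Delta$ is a pair, a zigzag or a sentence of a code. The addresses in its data occur in $p$, and its integer parameters are at most $N$.
4. There is a code $c_1,\dots,c_m$, restricted as in item 3, such that $b_1\cdots b_m$ is a name of $q$, where $b_t=1$ exactly when $c_t\le p$.

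**Lemma 7.1** *$E(p,N)$ is computable, grows with $N$, and has $O((len(p)+N)^{10})$ members.*

**Proof.** Subsumption is decidable, and each item involves finitely many choices. Item 1 gives $O(len(p)+1)$ sentences and item 2 gives $O(len(p)^4)$. At most $len(p)$ addresses occur in $p$. A choice in item 3 or 4 consists of at most six addresses, at most four integers and boundedly many symbols of $\mathcal L$. □

∘ A *derivation* of $q$ is a sequence $\Box=p_0,\dots,p_k=q$ together with numbers $N_i$ such that $p_i\in E(p_{i-1},N_i)$. Its *cost* is $\sum_{i=1}^k(N_i+len(p_i))$.

**Lemma 7.2** *Every reduced sentence $q$ with $len(q)\le n$, $n\ge2$, has a derivation of cost $n^{O(\log n)}$. If no function symbol is a fork, it has one of cost $n^{O(1)}$.*

**Proof.** To *add* $\Delta$ to the current sentence $p$ will mean to pass to $red(p+\Delta)$, or to do nothing if $\Delta\le p$. The current sentence is always a subset of the sum of everything added so far, and is equivalent to that sum. By item 1, the path literals that subsume a given sentence can be added in order of length.

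*Let $q$ be narrow.* Decompose it by lemma 5.2 and order the literals of each hub. First add the path literals that subsume one of the hubs. These are straight and not ground.

Then, for $j=2,3,\dots$, go through the hubs with at least $j$ literals and add the first $j$ literals of each. To see that item 2 allows this, note that the current sentence $p$ is a sum of hubs with at most $j$ literals each. The first $j-1$ literals of our hub are mapped into $p$ by some substitution $\{x/\tau\}$. This substitution keeps different literals of a hub different. Since $p$ has no ground terms, the image lies in one hub of $p$, and omits at most one of its literals. The $j$-th literal subsumes $p$ because it was added at the start. So item 2 applies.

Next add all path literals that subsume $q$. Every address of $q$ now occurs in the current sentence, so the pairs and zigzags can be added by item 3 with $N=n$. The result is equivalent to $q$ and reduced, so it is $q$. We have made $O(n)$ additions of polynomial length.

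*Let $q$ be wide.* Let $b_1\cdots b_m$ be a name of $q$ with $m=O(n^2)$. Take a code from lemma 6.4 and put $N=\max(m,2n)$. Add the path literals that subsume $c_1$. From then on, all addresses in the data occur in the current sentence. By item 3, add the sentences $c_t$ with $b_t=1$.

Since $b_1=1$, we arrive at
$$p=red\Big(\sum_{b_t=1}c_t\Big)\le q .$$
By lemma 6.3, $c_t\le p$ holds exactly when $b_t=1$. So either $p=q$, or $q\in E(p,N)$ by item 4. The cost is polynomial in $n$, $m$ and the lengths of the $c_t$, and these lengths are bounded in lemma 6.4. □

### 7.2 Definition of $\rho_c$.

**Definition 3** For reduced $q$, let $size(q)$ be the least cost of a derivation of $q$. For other sentences let $size(q)=len(q)$. The *parent* of a reduced $q\ne\Box$ is the last sentence but one of the first derivation of least cost, in a fixed effective ordering of derivations. We let $q\in\rho_c(p)$ exactly when $p$ is the parent of $q$.

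**Theorem 3** *For every language with finitely many predicate and function symbols, $size$ is a computable size measure, and with this measure $\rho_c$ is a complete refinement operator for reduced sentences. Moreover:*

1. *$p<q$ for every $q\in\rho_c(p)$, and each reduced sentence has exactly one $\rho_c$-chain from $\Box$;*
2. *$|\rho_c(p)(n)|=O(n^{10})$, uniformly in $p$;*
3. *$size\ge len$ and $str(n)\le n^{O(\log n)}$;*
4. *$str(n)\le n^{O(1)}$ if all function symbols have at most one argument.*

**Proof.** By lemma 7.2 the measure is defined everywhere and satisfies the upper bounds in items 3 and 4. The cost of a derivation of $q$ is at least $len(q)$. So $size\ge len$, and there are finitely many sentences of each size. The derivations of cost at most $n$ form a finite computable set. Hence the measure, the parents and the sets $\rho_c(p)(n)$ are computable.

Let $p$ be the parent of $q$. Then $q\in E(p,N)$ for some $N\ge1$ with
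$$size(p)+N+len(q)\le size(q).$$
Thus $p<q$ and $size(p)<size(q)$, so $q$ is a refinement of $p$. Passing repeatedly to the parent lowers the size and must end in $\Box$. This proves completeness. Since parents are unique, it also proves item 1.

If moreover $size(q)\le n$, then $N\le n$ and $len(p)\le n$. So $\rho_c(p)(n)\subseteq E(p,n)$, and $\rho_c(p)(n)$ is empty unless $len(p)\le n$. Item 2 follows from lemma 7.1. □

**Example.** Van der Laag's counterexample to Shapiro's operator is
$$q=\{P(v,w),P(w,v),P(x,y),P(y,z),P(z,x)\}.$$
Each literal is an elastic class with the features $F=((P,2),(P,1))$ and $F'=((P,1),(P,2))$. Adjacent sockets have the types $(F,F')$ and $(F',F)$. So $q$ is wide and has a code of kind 3 with $\kappa=1$.

Read $P(x,y)$ as an arc that rises one level. Then $c_t$ is a path from level 0 to level 4. It oscillates about $\lambda+t$ times between levels 1 and 2, and about $\lambda+m-t$ times between levels 2 and 3. The derivation of lemma 7.2 collects the paths that correspond to the ones in a name of $q$, and then passes to $q$.

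**Properties.**

Like $\rho_r$, the operator $\rho_c$ produces only reduced sentences and reaches all of them from $\Box$. In addition its branching is polynomial and it reaches no sentence twice. In the languages of theorem 1, this branching is impossible with $len$ or $rsize$. In the languages of theorem 2, the stretch is optimal up to the constant in the exponent, among all measures $size\ge len$ that admit polynomial branching.

The result has limitations. Item 4 of definition 2 is a decoding step, and is not one of Shapiro's elementary steps. Our definition of $\rho_c$ uses subsumption tests and a search for cheapest derivations, and we claim no polynomial running time. A chain to a Horn sentence may pass through non-Horn sentences. Finally, completeness is meant as in [5], so $p<q$ does not guarantee a chain from $p$ to $q$.

## 8 Conclusions.

We have asked how many refinements a complete operator for reduced sentences needs. With the usual size measures the number is exponential, already in small languages. With a suitable measure it is polynomial in every finite language, and each reduced sentence can be given a single derivation.

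The price is a detour through longer sentences. If function symbols have at most one argument, polynomial length suffices. If there is a function symbol with two or more arguments, and a predicate that can contain it, then polynomial branching needs a stretch of $n^{\Theta(\log n)}$ for measures that are at least the number of symbols. Both the upper and the lower bound come from universal trees.
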